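# Adaptive Nonparametric Active Learning on the Finest Affordable Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Locatelli, Carpentier and Kpotufe (2017): one active learner, told neither the smoothness nor the margin parameters, attains their rates for every Hölder exponent.

- The proof rests on a different learner. It halves a target accuracy at each phase, and works on the finest grid that it can pay for over the undecided region. Its analysis consists of one estimation lemma, one induction and one count of cells.
- The resulting statement is slightly stronger than the original. The Hölder constant need not be known, the exponent is unrestricted, and a factor $\log^3 n$ becomes $\log n$.

## 1. Introduction

In nonparametric classification, the value of choosing which labels to request depends on two features of the regression function $\eta(x)=\mathbb E[Y\mid X=x]$. One is its Hölder smoothness $\alpha$. The other is the margin exponent $\beta$, which limits the mass of points where $\eta$ is near $1/2$. A learner is rarely told either.

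Minsker (2012) adapted to both when $\alpha\le1$, under an extra condition that makes adaptive confidence bands possible. Locatelli, Carpentier and Kpotufe (2017), henceforth LCK, removed this condition and covered $\alpha>1$. For nearly uniform marginals on $[0,1]^d$, their main theorem (Theorem 1 there) gives excess risk

$$n^{-\alpha(\beta+1)/(2\alpha+[d-(\alpha\wedge1)\beta]_+)}$$

with $n$ labels, up to logarithms.

Their proof has two layers. The first analyzes a tree search for known $\alpha$, with an additional estimation stage when $\alpha>1$. The second runs this search for about $\log^3n$ guesses of $\alpha$, merges the outputs, and bounds the loss due to the discretization of $\alpha$. We show that the smoothness does not have to be guessed at all.

**Statistical results.** We prove both conclusions of the main theorem of LCK: the rate, with its dependence on the Hölder constant and the confidence level, and zero excess risk under a hard margin. Their companion bound for unrestricted marginals (Theorem 4 there) follows from the same argument. These guarantees are established for the learner below, which replaces theirs. Their lower bounds are separate results that we do not revisit.

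**Algorithmic results.** Estimating $\eta$ on a cell with stochastic error $\varepsilon$ costs about $\varepsilon^{-2}$ labels, whatever the size of the cell. The bound on the bias improves as the cell shrinks, whatever the value of $\alpha$. Given $\varepsilon$, the learner should therefore cover the undecided region with the smallest cells it can afford. If the grid that an oracle would choose is affordable, the learner's grid is at least as fine. This observation is the entire adaptation argument.

**Paper outline.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the learner and its guarantees, and Section 5 the estimator it uses on each cell. All proofs are in Appendix A.

## 2. Related Work in Active Learning

**Nonparametric settings.** The smoothness and margin framework comes from the passive theory of Audibert and Tsybakov (2007). The works closest to ours are Minsker (2012) and LCK. Like both, we shrink an undecided region and control its size through the margin condition. From LCK we take the count of cells by their mass, and the principle that labels are never overwritten, so that late unreliable phases cannot undo early reliable ones. They relate this principle to Lepski and Spokoiny (1997).

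The difference lies in the choice of resolution. Minsker selects it by penalized least squares, and LCK tie it to a guess of $\alpha$. Kpotufe, Yuan and Zhao (2022) extend LCK to several classes and other margin conditions. They keep both layers of the LCK argument, and present it for $\alpha\le1$ with a known Hölder constant. Shekhar, Ghavamzadeh and Javidi (2019) adapt to the exponent and the constant for $\alpha\le1$, under an additional *quality* assumption. Ndjia Njike and Siebert (2021) study adaptation under a different, local notion of smoothness. We are not aware of an earlier use of the finest affordable grid in this problem.

**Other borrowed ideas.** Halving the accuracy between rounds of elimination is standard for bandits; see Auer and Ortner (2010). In optimization, Munos (2011) and Bartlett, Gabillon and Valko (2019) let the budget, instead of a smoothness parameter, drive a tree search. Our kernel is a superkernel, or flat-top kernel (Devroye, 1992; Politis and Romano, 1999). Kernel weighting of randomly placed queries appears in Polyak and Tsybakov (1990).

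No result from these papers is used in our proofs.

## 3. Preliminaries

### 3.1 The active learning setting

We work in the model of LCK. The pair $(X,Y)$ takes values in $[0,1]^d\times\{0,1\}$, and $\eta:\mathbb R^d\to[0,1]$ is defined on the whole space. The learner makes at most $n$ sequential queries. A query at any $x\in\mathbb R^d$ returns a fresh Bernoulli label with mean $\eta(x)$.

Write $g=\eta-1/2$. The Bayes classifier is $f^*=\mathbf 1\{g\ge0\}$, and a classifier $f$ has excess risk

$$\mathcal E(f)=\int_{\{f\ne f^*\}}2|g|\,d\mathbb P_X. \tag{1}$$

### 3.2 Assumptions and Definitions

**Definition 1 (Grids).** For an integer $l\ge0$, $G_l$ is the partition of $[0,1]^d$ into $2^{ld}$ dyadic cubes of side $2^{-l}$, half-open except on the upper faces of $[0,1]^d$. We let $G_\infty$ be the partition into single points, viewed as cells of side $0$. The number of cells of $G_l$ that meet a set $U$ is denoted $N_l(U)$.

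As $l\to\infty$, $N_l(U)$ increases to $N_\infty(U)$. So if some $l\in\{0,1,\dots,\infty\}$ satisfies $N_l(U)\le t$, there is a largest one.

**Assumption 1 (Strong density).** For some $c_1>0$ and all finite $l$, each cell of $G_l$ has $\mathbb P_X$-mass either $0$ or at least $c_12^{-ld}$.

**Assumption 2 (Hölder smoothness).** Let $\alpha>0$ and $\lambda\ge1$. If $\alpha\le1$, then $|\eta(x)-\eta(y)|\le\lambda|x-y|^\alpha$ on $\mathbb R^d$, in the Euclidean norm. If $\alpha>1$, then $\eta$ is of class $C^r$ with $r=\lfloor\alpha\rfloor$, and on $\mathbb R^d$

$$\sum_{|s|=j}|\partial^s\eta(x)|\le\lambda\quad(j\le r),\qquad \sum_{|s|=r}|\partial^s\eta(x)-\partial^s\eta(y)|\le\lambda|x-y|^{\alpha-r}.$$

Put $a=\alpha\wedge1$. We use only two consequences of Assumption 2, given by the mean value theorem and Taylor's formula. For all $x,v\in\mathbb R^d$,

$$|g(x+v)-g(x)|\le\lambda|v|^a,\qquad |g(x+v)-T_x(v)|\le\lambda|v|^\alpha, \tag{2}$$

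where $T_x$ is a polynomial with $T_x(0)=g(x)$.

**Assumption 3 (Margin).** For some $\beta,\Delta_0\ge0$ and $c_3>0$, we have $\mathbb P_X(|g|<\Delta_0)=0$ and $\mathbb P_X(|g|\le\Delta_0+t)\le c_3t^\beta$ for all $t>0$.

In particular,

$$\mathbb P_X(|g|\le t)\le c_3t^\beta\qquad(t>0). \tag{3}$$

**Definition 2 (Classes).** $\mathcal P(\alpha,\beta,\Delta_0)$ consists of the problems satisfying Assumptions 2 and 3. Its subclass $\mathcal P^*(\alpha,\beta,\Delta_0)$ also satisfies Assumption 1.

**Cells of mass zero.** Let $\mathcal X_+$ be the cube with all dyadic cells of finite level and mass zero removed. Then $\mathbb P_X(\mathcal X_+)=1$. When $\mathbb P_X$ charges every cell, $\mathcal X_+=[0,1]^d$ and our learner needs no information about $\mathbb P_X$. Otherwise, for the class $\mathcal P^*$ only, it is given $\mathcal X_+$.

This convention is implicit in LCK, whose Lemma 3 applies the lower bound on mass to every active cell. Minsker (2012) assumes that all of $\mathbb P_X$ is known. The convention cannot simply be dropped: Proposition 2 shows that the rate would then fail for every learner.

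## 4. Adaptive Results

Fix $n\ge2$ and $\delta\in(0,1)$, and set

$$L=\lceil\log_2n\rceil,\qquad \Lambda=\log\frac{(2n)^{d+1}}{\delta},\qquad m(\varepsilon)=\left\lceil\frac{8B^2\Lambda}{\varepsilon^2}\right\rceil .$$

Here $B\ge1$ depends only on $d$ and is specified in Section 5. That section describes a Subroutine which takes a cell $Q$ of side $h$ and an accuracy $\varepsilon$, and requests $m(\varepsilon)$ labels. With high probability, it estimates $g$ on all of $Q$ to within $\varepsilon/2+A\lambda h^\alpha$. The constant $A=A(\alpha,d)\ge1$ appears only in the analysis.

> **Algorithm 1: Finest affordable grid**
>
> **Input:** $n$, $\delta$, and a measurable domain $\mathcal X\subset[0,1]^d$. Set $U_0=\mathcal X$.
>
> **For** $k=1,\dots,L$, with $\varepsilon_k=2^{-k}$:
>
> 1. Let $l_k$ be the largest $l\in\{0,1,\dots,\infty\}$ such that $m(\varepsilon_k)N_l(U_{k-1})\le n/L$. If there is none, leave the loop.
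> 2. Run the Subroutine with accuracy $\varepsilon_k$ on each cell of $G_{l_k}$ that meets $U_{k-1}$. This defines an estimate $\hat g_k$ on $U_{k-1}$.
> 3. Give each $x\in U_{k-1}$ with $|\hat g_k(x)|>\varepsilon_k$ the permanent label $\mathbf 1\{\hat g_k(x)>0\}$. Let $U_k$ be the rest of $U_{k-1}$.
>
> **Output:** the classifier $\hat f_n$ given by these labels, and equal to $0$ elsewhere.

Each phase requests at most $n/L$ labels, so the budget is always respected. The levels $l_k$ need not increase with $k$. The first phase, for instance, already uses a very fine grid, at a crude accuracy.

### 4.1 Main Results

For the analysis, define

$$\Omega(t)=\{x\in\mathcal X:|g(x)|\le t\},\qquad \ell(\varepsilon)=\min\{l\in\mathbb Z_{\ge0}:\ A\lambda2^{-l\alpha}\le\varepsilon/2\}.$$

Thus $\ell(\varepsilon)$ is the level that an oracle would use to reach accuracy $\varepsilon$. The following proposition reduces both theorems to counting cells at that level.

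**Proposition 1 (Correctness).** *Suppose that Assumption 2 holds and that, for some $M\ge1$ and $\gamma\ge0$,*

$$N_{\ell(\varepsilon)}\big(\Omega(4\varepsilon)\big)\le M\varepsilon^{-\gamma}\qquad\text{for all }\varepsilon\in(0,1]. \tag{4}$$

*Then, with probability at least $1-\delta$, $\hat f_n=f^*$ on $\mathcal X\setminus\Omega(4\Delta)$, where*

$$\Delta=\left(\frac{9B^2ML\Lambda}{n}\right)^{1/(2+\gamma)}.$$

#### 4.1.1 Adaptive Rates for $\mathcal P^*(\alpha,\beta,\Delta_0)$

**Theorem 1 (Strong density).** *Let $n\ge2$, $\delta\in(0,1)$, and $\mathbb P_{X,Y}\in\mathcal P^*(\alpha,\beta,\Delta_0)$ with any $\alpha>0$. Put*

$$D=[d-(\alpha\wedge1)\beta]_+,\qquad \kappa=\beta+D/\alpha .$$

*With probability at least $1-\delta$, the output of Algorithm 1 on input $(n,\delta,\mathcal X_+)$ has both of the following properties.*

- *For every value of $\Delta_0\ge0$,*
$$\mathcal E(\hat f_n)\le C\left(\frac{\lambda^{\kappa}\log(n)\log(n/\delta)}{n}\right)^{\frac{\alpha(\beta+1)}{2\alpha+D}}.$$
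- *$\mathcal E(\hat f_n)=0$ provided that $\Delta_0>0$ and*
$$n>C\lambda^\kappa\log(n)\log(n/\delta)\,\Delta_0^{-(2\alpha+D)/\alpha}.$$

*The constant $C$ depends only on $d,\alpha,\beta,c_1,c_3$.*

**Remark 4.1.** This gives every bound in Theorem 1 of LCK. That theorem has the same exponent of $n$ and of $\Delta_0$, and its constant also depends on $\alpha$. It differs as follows.

- It takes $\lambda$ as an input and holds with probability $1-8\delta$.
- It requires $(3d/\log n)^{1/3}\le\alpha\le\lfloor\log n\rfloor$, which forces $n\ge3$.
- Its logarithmic factor is of order $\log^3(n)\log(\lambda n/\delta)$.
- Its power of $\lambda$ is $(d/a)\vee\beta$ in the first conclusion, and larger still in the second. Ours satisfies $\kappa\le\beta+D/a=(d/a)\vee\beta$.

The next statement justifies the convention on cells of mass zero. It plays no part in the proof of Theorem 1.

**Proposition 2 (Hidden support).** *Let $d=2$, $\lambda=1$, $c_1=3/4$, $c_3=64$ and $n\ge2$. For any learner that sees only the answers to its $n$ queries, there is a problem in $\mathcal P^*(1,2,0)$ on which $\mathcal E(\hat f_n)\ge1/(32n)$ with probability at least $1/4$.*

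For these parameters, the rate in Theorem 1 and in LCK is $n^{-3/2}$, up to logarithms.

#### 4.1.2 Adaptive Rates for $\mathcal P(\alpha,\beta,\Delta_0)$

**Theorem 2 (Unrestricted marginal).** *Let $\mathbb P_{X,Y}\in\mathcal P(\alpha,\beta,\Delta_0)$ with any $\alpha>0$, and run Algorithm 1 on input $(n,\delta,[0,1]^d)$. The conclusions of Theorem 1 hold with $D=d$ and $\kappa=d/\alpha$, for a constant $C$ depending only on $d,\alpha,\beta,c_3$.*

Here nothing about $\mathbb P_X$ is known to the learner. As in Remark 4.1, this gives the bounds of Theorem 4 of LCK.

### 4.2 General Remarks

**Where the proof is shorter.** The thresholds $\varepsilon_k$ involve neither $\alpha$ nor $\lambda$. Hence there is no separate theorem for known smoothness, no merging of runs, and no perturbation of exponents. The analysis checks the cost of one phase at a time, so it never sums costs along a tree or bounds the depth reached. Finally, one estimator serves all $\alpha$, so the cases $\alpha\le1$ and $\alpha>1$ are never separated. The transition at $\alpha=1$ comes only from the two exponents in (2).

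## 5. Estimation Subroutine

### 5.1 Description of the Subroutine

Fix a smooth, even, compactly supported $\varphi:\mathbb R^d\to\mathbb R$ that equals $1$ near the origin, and let

$$K(z)=\int\varphi(\xi)e^{2\pi i\xi\cdot z}\,d\xi .$$

Then $K$ is a real Schwartz function. By Fourier inversion, its integral is $\varphi(0)=1$. Its higher moments are multiples of derivatives of $\varphi$ at $0$, so they vanish. Thus

$$\int K(v)p(v)\,dv=p(0)\qquad\text{for every polynomial }p. \tag{5}$$

Let $q(z)=\prod_{j=1}^d\big(\pi(1+z_j^2)\big)^{-1}$ be the product Cauchy density. Since $K$ and $\nabla K$ decay faster than any power, there is $B\ge1$ such that

$$|K(z-u)|+\sqrt d\,|\nabla K(z-u)|\le Bq(z)\qquad(z\in\mathbb R^d,\ u\in[0,1]^d). \tag{6}$$

For $u\in[0,1]^d$, let $\bar u$ be the center of the cell of $G_L$ containing $u$. There are at most $(2n)^d$ such centers, and $|u-\bar u|\le\sqrt d/n$.

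> **Algorithm 2: Subroutine**
>
> **Input:** a cell $Q$ with lower corner $x_Q$ and side $h\ge0$, and an accuracy $\varepsilon$. Put $m=m(\varepsilon)$.
>
> 1. Draw $Z_1,\dots,Z_m$ independently from $q$, and request a label $Y_i$ at each point $x_Q+hZ_i$.
> 2. For $u\in[0,1]^d$, set
> $$F(u)=\frac1m\sum_{i=1}^m\frac{K(Z_i-u)}{q(Z_i)}\Big(Y_i-\frac12\Big).$$
>
> **Output:** $\hat g(x)=F(\bar u)$ for $x=x_Q+hu\in Q$, taking $u=0$ if $h=0$.

The output is constant on each of finitely many subcells. Every set $U_k$ in Algorithm 1 is therefore the intersection of $\mathcal X$ with a finite union of cells.

### 5.2 Guarantee for the Subroutine

**Lemma 1.** *Suppose that Assumption 2 holds, and let $A=1+\int|K(v)||v|^\alpha dv$. If $\varepsilon\in(0,1]$ and $m(\varepsilon)\le n$, then with probability at least $1-\delta/n$,*

$$\sup_{x\in Q}|\hat g(x)-g(x)|\le\varepsilon/2+A\lambda h^\alpha .$$

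### 5.3 Remarks on the Subroutine

**Location of the queries.** Algorithm 2 uses the freedom, granted by the model of LCK, to query anywhere in $\mathbb R^d$. The rest of the analysis sees the Subroutine only through Lemma 1, so other estimators can be substituted. For instance, if $\alpha\le1$ is known, averaging $Y-1/2$ over $m(\varepsilon)$ queries at one point of $Q\cap\mathcal X$ gives the lemma with $B=1$ and $A=\sqrt d$. All queries then stay in $\mathcal X$.

## Conclusion

Adaptation to smoothness in this model requires neither estimating $\alpha$ nor searching over it. The accuracy fixes the price of a cell, and the budget then fixes the grid. We do not know whether the factor $\log n$ caused by sharing the budget among the phases is necessary.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Step 1: The good event.** Each call to the Subroutine uses at least one label, so there are at most $n$ calls. Given the past, each call violates the bound of Lemma 1 with probability at most $\delta/n$. With probability at least $1-\delta$, no call does. We work on this event. We may assume $\Delta\le1$, since otherwise $\Omega(4\Delta)=\mathcal X$.

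**Step 2: Induction.** We claim that, for every $k\ge0$ with $\varepsilon_k=2^{-k}\ge\Delta$,

> the first $k$ phases are carried out, their labels agree with $f^*$, and $U_k\subset\Omega(2\varepsilon_k)$.

This holds for $k=0$ because $|g|\le1/2$.

Let $k\ge1$ satisfy $\varepsilon_k\ge\Delta$, and assume the claim for $k-1$. We have $k\le L$, since $\Delta\ge1/n\ge2^{-L}$. By hypothesis $U_{k-1}\subset\Omega(4\varepsilon_k)$. Using (4) and $m(\varepsilon_k)\le9B^2\Lambda\varepsilon_k^{-2}$, we get

$$m(\varepsilon_k)\,N_{\ell(\varepsilon_k)}(U_{k-1})\le9B^2\Lambda M\varepsilon_k^{-2-\gamma}\le9B^2\Lambda M\Delta^{-2-\gamma}=\frac nL .$$

So the level $\ell(\varepsilon_k)$ is affordable. Phase $k$ is therefore carried out, with $l_k\ge\ell(\varepsilon_k)$, and on $U_{k-1}$

$$|\hat g_k-g|\le\varepsilon_k/2+A\lambda2^{-l_k\alpha}\le\varepsilon_k .$$

Where $|\hat g_k|>\varepsilon_k$, the function $g$ is nonzero and has the sign of $\hat g_k$, so the new label is correct. On the rest of $U_{k-1}$ we have $|g|\le2\varepsilon_k$. This proves the claim.

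**Step 3: Conclusion.** Take the largest $k$ with $\varepsilon_k\ge\Delta$. Then $\varepsilon_k<2\Delta$, so $U_k\subset\Omega(4\Delta)$. Every point of $\mathcal X\setminus U_k$ has received its correct label, and later phases act only on $U_k$. ∎

### A.2 Proof of Theorems 1 and 2

**Step 1: The oracle's cells.** Fix $\varepsilon\in(0,1]$, and put $h=2^{-\ell(\varepsilon)}$ and $b=2(2A)^{1/\alpha}$. Since $A\lambda\ge1$, we have $\ell(\varepsilon)\ge1$. Minimality of $\ell(\varepsilon)$ gives $A\lambda(2h)^\alpha>\varepsilon/2$, that is, $\varepsilon/\lambda<(bh)^\alpha$. Hence

$$h^{-1}\le b(\lambda/\varepsilon)^{1/\alpha},\qquad \varepsilon/\lambda\le(\varepsilon/\lambda)^{a/\alpha}\le(bh)^a\le bh^a, \tag{7}$$

where we used $\varepsilon/\lambda\le1$ and $a\le\alpha$.

**Step 2: Counting them.** Write $N=N_{\ell(\varepsilon)}(\Omega(4\varepsilon))$. For Theorem 2, the trivial bound is enough:

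$$N\le h^{-d}\le b^d\lambda^{d/\alpha}\varepsilon^{-d/\alpha}.$$

For Theorem 1, each of the $N$ cells meets $\mathcal X_+$, so it has mass at least $c_1h^d$. By (2) and (7), throughout each of these cells

$$|g|\le4\varepsilon+\lambda(\sqrt d\,h)^a\le(4b+\sqrt d)\lambda h^a .$$

The cells are disjoint, so (3) gives $Nc_1h^d\le c_3(4b+\sqrt d)^\beta\lambda^\beta h^{a\beta}$. With $c=(c_3/c_1)(4b+\sqrt d)^\beta$, it follows that

$$N\le c\lambda^\beta h^{-D}\le cb^D\lambda^{\beta+D/\alpha}\varepsilon^{-D/\alpha}.$$

In both theorems, then, (4) holds with $\gamma=D/\alpha$ and $M=C_0\lambda^\kappa$. Here $C_0\ge1$ depends only on the parameters allowed for $C$.

**Step 3: Conclusion.** Since $n\ge2$, we have $L\le3\log n$ and $\Lambda\le2(d+1)\log(n/\delta)$. Proposition 1 therefore applies with

$$\Delta\le\left(\frac{54(d+1)B^2C_0\,\lambda^\kappa\log(n)\log(n/\delta)}{n}\right)^{\frac{\alpha}{2\alpha+D}}.$$

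Recall that $\mathbb P_X(\mathcal X)=1$. On the event of Proposition 1, (1) gives

$$\mathcal E(\hat f_n)\le8\Delta\,\mathbb P_X(|g|\le4\Delta).$$

By (3), the right side is at most $2c_3(4\Delta)^{\beta+1}$, which is the first conclusion. By Assumption 3, it is zero when $4\Delta<\Delta_0$. The stated condition on $n$ ensures this for $C$ large enough, which is the second conclusion. ∎

### A.3 Proof of Lemma 1

For $u\in[0,1]^d$, let

$$\mu(u)=\mathbb EF(u)=\int K(z-u)\,g(x_Q+hz)\,dz .$$

For $x=x_Q+hu\in Q$, we bound the three terms in

$$|\hat g(x)-g(x)|\le|F(\bar u)-\mu(\bar u)|+|\mu(\bar u)-\mu(u)|+|\mu(u)-g(x)| .$$

**Deviation.** By (6), $F(\bar u)$ is an average of $m$ independent variables in $[-B/2,B/2]$. Hoeffding's inequality gives

$$\mathbb P\big(|F(\bar u)-\mu(\bar u)|>\varepsilon/4\big)\le2e^{-m\varepsilon^2/(8B^2)}\le2e^{-\Lambda}.$$

So the first term is at most $\varepsilon/4$ for all centers $\bar u$ at once, except with probability $2(2n)^de^{-\Lambda}=\delta/n$.

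**Rounding.** By (6) and $|g|\le1/2$, we have $|\nabla\mu|\le B/(2\sqrt d)$ on $[0,1]^d$. The second term is thus at most $B/(2n)$. This is at most $\varepsilon/4$, because $n\ge m\ge2B/\varepsilon$.

**Bias.** Substituting $z=u+v$ gives $\mu(u)=\int K(v)g(x+hv)\,dv$. By (5), $g(x)=\int K(v)T_x(hv)\,dv$. By (2), the third term is at most $\lambda h^\alpha\int|K(v)||v|^\alpha dv\le A\lambda h^\alpha$. ∎

This completes the proof of Theorems 1 and 2.

### A.4 Proof of Proposition 2

**Step 1: Construction.** Let $J$ be the least integer with $8^J\ge n$, and put $\varepsilon=2^{-J}$. Then $1/(8n)<\varepsilon^3\le1/n$. For $0\le j<2^J$ and $s\in\{-1,1\}$, define

$$z_j=\big((j+\tfrac12)\varepsilon,0\big),\qquad g_0(x)=\tfrac14\min(|x_2|,1),\qquad g_{j,s}(x)=g_0(x)+\tfrac s4\big[\tfrac\varepsilon2-|x-z_j|\big]_+ .$$

These functions are $1$-Lipschitz and bounded by $1/4$ in absolute value. The function $g_{j,s}$ differs from $g_0$ by at most $\varepsilon/8$, and only on the open disc of radius $\varepsilon/2$ around $z_j$. These discs are disjoint.

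Pair $\eta=1/2+g_{j,s}$ with the following marginal. It has mass $\frac34 4^{-i}$ at $p_i=z_j+(0,2^{-i-1})$ for $0\le i<J$, and mass $4^{-J}$ at $p_J=z_j$.

**Step 2: The assumptions hold.** A cell of $G_l$ that contains some $p_i$ with $i>l$ also contains $p_l$. Every charged cell of $G_l$ therefore contains some $p_i$ with $i\le l$, and has mass at least $\frac34 4^{-l}$. This is Assumption 1.

For all $i\le J$ we have $|g_{j,s}(p_i)|=2^{-i}/8$, and the atoms $p_i,\dots,p_J$ have total mass $4^{-i}$. Hence $\mathbb P_X(|g_{j,s}|\le t)\le64t^2$, which is Assumption 3.

**Step 3: Testing.** Let $P_0$ and $P_{j,s}$ be the laws of the learner's run under $g_0$ and $g_{j,s}$. Choose $j$ so that the $j$-th disc receives at most $n\varepsilon$ queries in expectation under $P_0$. Then choose $s$ so that the event $W=\{\hat f_n(z_j)\ne\mathbf 1\{s=1\}\}$ has $P_0(W)\ge1/2$.

For $p,p'\in[1/4,3/4]$, the Kullback–Leibler divergence between Bernoulli laws is at most $(p-p')^2/(p'(1-p'))\le\frac{16}3(p-p')^2$. By the chain rule,

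$$\mathrm{KL}(P_0\,\|\,P_{j,s})\le n\varepsilon\cdot\tfrac{16}3(\varepsilon/8)^2\le\tfrac1{12}.$$

Pinsker's inequality gives $P_{j,s}(W)\ge1/2-\sqrt{1/24}>1/4$. On $W$, the atom $z_j$ alone contributes $2(\varepsilon/8)\varepsilon^2>1/(32n)$ to the excess risk. ∎
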